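# Round Spheres Minimize Multiscale Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace of the multiscale covariance tensor field of a submanifold measures its spread about a point at a given scale. We ask which closed submanifolds have the least spread, on average, about their own points. In dimension $m\ge3$ and any codimension, we prove that the round sphere of radius $\tau$ is the minimizer among submanifolds of reach at least $\tau$, for every radial kernel and at every scale. This follows from a sharp lower bound for the density of pairwise distances. Dimension two is critical. At scales up to a third of the reach, the mean area of a surface inside a ball of radius $\sigma$ centered on it is at least $\pi\sigma^2$, and equality at a single scale characterizes round spheres. The excess is a finite-scale Willmore energy that controls the topology of the surface and its distance to a sphere. Examples show that the inequality for surfaces fails at larger scales, and that none of these bounds holds pointwise.

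## 1. Introduction

Díaz Martínez, Mémoli and Mio [1] study the shape of a measure $\alpha$ on $\mathbb R^d$ through its multiscale covariance tensor field $\Sigma_\alpha(x,\sigma)$ and its trace $V_\alpha(x,\sigma)$, the multiscale Fréchet function. For the area measure of a surface in $\mathbb R^3$ and the truncation kernel, adding the diagonal entries in [1, Proposition 2] gives

$$V_\alpha(x,\sigma)=\tfrac38\sigma+\tfrac1{64}(\kappa_1-\kappa_2)^2\sigma^3+O(\sigma^4).\tag{1}$$

Thus, infinitesimally, no surface is less spread out than a sphere. Since covariance fields are meant to be used at a fixed positive scale, it is natural to ask whether this extremal property survives there, and what replaces it in other dimensions. The expansion does not decide the matter, because its remainder need not be small relative to $(\kappa_1-\kappa_2)^2\sigma^3$. We show that the property fails pointwise, but becomes an exact inequality once $x$ is averaged over the manifold.

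Earlier work related to this question is of two kinds. The first bounds volumes in terms of Federer's reach [2]. Niyogi, Smale and Weinberger [3, Lemma 5.3] showed that a small ball of radius $r$ centered on an $m$-manifold of reach $\tau$ contains at least $(1-r^2/4\tau^2)^{m/2}$ times the volume of a flat $m$-ball. Iwen, Schmidt and Tavakoli obtained bounds from intrinsic volume comparison [4], and proved that the round sphere uniquely minimizes total volume for a given reach [5].

The second kind characterizes spheres by distances. Expansions such as (1) appear in the work of Kowalski and Preiss [6] and Karp and Pinsky [7], and their integrals occur as residues of Riesz energies [8, 9]. O'Hara [10] and Mémoli and Needham [11] use such expansions to recognize spheres from the full distribution of pairwise distances. These arguments let the radius tend to zero. The recent fixed-width converses to Archimedes' theorem [12, 13] do work at one scale, but concern slabs instead of balls. To our knowledge, neither the sharp comparison of distance densities nor the rigidity at a single distance proved here was previously known.

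**Contributions and organization of the paper.** In Section 2, we express the mean Fréchet function through the density of pairwise distances, and derive an integral formula by viewing each chord from both of its ends. Section 3 proves the comparison with the sphere for $m\ge3$, at all distances. It gives the optimal averaged form of the bound in [3] and, in these dimensions, contains the theorem of [5]. Section 4 treats surfaces, where the comparison of individual chords breaks down and is replaced by an estimate along rhombi inscribed in the surface. Section 5 proves stability, in a finite-scale version of the theorem of De Lellis and Müller [14] on nearly umbilical surfaces. Section 6 gives the counterexamples, and Section 7 lists what remains open.

## 2. Fréchet Functions and Chords

### 2.1. Preliminaries

Throughout, $M\subset\mathbb R^d$ is a smooth compact submanifold without boundary, of dimension $m\ge2$, with volume measure $\alpha$ and total volume $|M|$. We write $\nu_d$ for the volume of the unit ball in $\mathbb R^d$, $\omega_{m-1}$ for the area of $\mathbb S^{m-1}$, and $\mathbb B(x,r)$ for Euclidean balls. The orthogonal projections onto the tangent space $T_x$ and the normal space at $x$ are $P_x$ and $N_x$.

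By [2, Theorem 4.18], $M$ has reach at least $\tau$ if and only if

$$\|N_x(y-x)\|\le \|y-x\|^2/2\tau\qquad\text{for all }x,y\in M.\tag{2}$$

It follows from (2) that geodesics of $M$ have curvature at most $1/\tau$ in $\mathbb R^d$, and that $\operatorname{dist}(x+\tau n,M)=\tau$ for each unit normal $n$ at $x$.

As in [1], a kernel has the form $K(x,y,\sigma)=C_d(\sigma)^{-1}f(\|y-x\|^2/\sigma^2)$, where $f\ge0$ is bounded and measurable and $C_d(\sigma)$ normalizes $K$ to have Lebesgue integral one. The Gaussian kernel has $f(t)=e^{-t/2}$. The truncation kernel has $f=\mathbf 1_{[0,1]}$ and $C_d(\sigma)=\nu_d\sigma^d$. The covariance field and the Fréchet function are

$$\Sigma_\alpha(x,\sigma)=\int (y-x)\otimes(y-x)\,K(x,y,\sigma)\,\alpha(dy),\qquad V_\alpha=\operatorname{tr}\Sigma_\alpha .$$

**Definition 1.** The *mean Fréchet function* of $M$ is
$$\overline V_M(\sigma)=\frac1{|M|}\int_M V_\alpha(x,\sigma)\,\alpha(dx).$$

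### 2.2. The Density of Pairwise Distances

A *chord* is an ordered pair $(x,y)$ of distinct points of $M$. We associate with it

$$r=\|y-x\|,\qquad e=(y-x)/r,\qquad h(x,y)=N_xe .$$

Let $a,b\in[0,\pi/2]$ be the angles between $e$ and the spaces $T_x$, $T_y$, and put $A=\cos a$, $B=\cos b$.

Call $r>0$ *regular* if $A,B>0$ for all chords of length at most $r$. The regular radii form an interval $(0,r_*)$, and (2) gives $r_*\ge2\tau$. For a chord of regular length, set

$$t_x=P_xe/A,\qquad t_y=P_ye/B,\qquad U_x=T_x\cap e^\perp,\qquad U_y=T_y\cap e^\perp .$$

Then $T_x=\mathbb Rt_x\oplus U_x$. Let $J\in[0,1]$ be the absolute determinant of the orthogonal projection $U_y\to U_x$. Reversing the chord exchanges $A$ and $B$ and preserves $J$.

For regular $r$, the *link* $L_x=\{y\in M:\|y-x\|=r\}$ is a smooth manifold whose tangent space at $y$ is $U_y$. Define a measure $\mu_r$ on the chords of length $r$, and its normalized mass, by

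$$\int F\,d\mu_r=\int_M\int_{L_x}\frac{F(x,y)}{B}\,d\mathcal H^{m-1}(y)\,\alpha(dx),\qquad \rho_M(r)=\frac1{|M|}\int d\mu_r .$$

The gradient of $y\mapsto\|y-x\|$ on $M$ has norm $B$. By the coarea formula, $\alpha\otimes\alpha=\int\mu_r\,dr$ on the chords of regular length. Since $\mu_r$ depends continuously on $r$, each $\mu_r$ is invariant under reversal of chords. Moreover,

$$\overline V_M(\sigma)\ge\frac1{C_d(\sigma)}\int_0^{r_*}r^2f(r^2/\sigma^2)\,\rho_M(r)\,dr,\tag{3}$$

with equality if the chords of length at least $r_*$ contribute nothing to $\overline V_M(\sigma)$.

**Example 1.** On the round sphere $\mathbb S^m_\tau$ of radius $\tau$, we have $r_*=2\tau$, $J=1$ and $A=B=\sqrt{1-r^2/4\tau^2}$. Equality holds in (3), and

$$\rho_{\mathbb S^m_\tau}(r)=\omega_{m-1}r^{m-1}\Big(1-\frac{r^2}{4\tau^2}\Big)^{(m-2)/2}.$$

For $m=2$, this is $2\pi r$, as for a plane, whatever the radius $\tau$.

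**Lemma 1.** *Let $r$ be regular. Then $L_x$ is diffeomorphic to a sphere, and the map $\Phi_x\colon y\mapsto t_x$ from $L_x$ to the unit sphere of $T_x$ has degree $\pm1$ and Jacobian $J/(rA)^{m-1}$. Consequently,*

$$\omega_{m-1}r^{m-1}|M|\le\int\frac J2\Big(\frac B{A^{m-1}}+\frac A{B^{m-1}}\Big)\,d\mu_r .\tag{4}$$

*If $J>0$ on all chords of length $r$, then each $\Phi_x$ is a diffeomorphism and (4) is an equality.*

*Proof.* For small radii, $\Phi_x$ is a diffeomorphism, since the rescaled links converge in $C^1$ to the unit sphere of $T_x$. The distance to $x$ has no critical values in $(0,r]$, so its normalized gradient flow identifies all links of radius at most $r$. The map $\Phi_x$ is defined on all of them, and hence its degree is constant.

For $w\in U_y$, the vector $d\Phi_x(w)$ is $(rA)^{-1}$ times the projection of $w$ onto $U_x$. This gives the Jacobian. As $\Phi_x$ is onto, the area formula yields

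$$\omega_{m-1}r^{m-1}\le\int_{L_x}JA^{1-m}\,d\mathcal H^{m-1}.$$

Integrating in $x$ and averaging with the reversed chord gives (4). If $J>0$, then $\Phi_x$ is a covering map of degree $\pm1$, hence a diffeomorphism. ∎

## 3. Submanifolds of Dimension at Least Three

**Theorem 1 (Sphere Comparison).** *Let $m\ge3$ and suppose that $M$ has reach at least $\tau$. Then, for every $0<r<2\tau$,*

$$\rho_M(r)\ge\omega_{m-1}r^{m-1}\Big(1-\frac{r^2}{4\tau^2}\Big)^{(m-2)/2}.$$

*Equality holds for some such $r$ if and only if every component of $M$ is a round sphere of radius $\tau$.*

We rescale so that $\tau=1$, and write $s=r/2$ and $c=\sqrt{1-s^2}$. By (2), $A,B\ge c$. For long chords, this information does not suffice to bound the integrand in (4). The next two lemmas show that a chord that is nearly extremal at one end is nearly extremal at the other.

**Lemma 2.** *Let $p\in\mathbb R^d$ satisfy $\operatorname{dist}(p,M)\ge1$, and let $q$ be the distance from $p$ to a line tangent to $M$ at $y$. Then $2q+\|y-p\|^2\ge3$.*

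*Proof.* Let $\gamma\colon[0,\infty)\to M$ be the unit-speed geodesic leaving $y$ along this line, oriented so that $g=\frac12\|\gamma-p\|^2$ has $g'(0)\le0$. The distance from $p$ to the tangent line of $\gamma$ is the Lipschitz function

$$q=\|\gamma'\wedge(\gamma-p)\|=\sqrt{2g-g'^2}.$$

We have $(q^2)'=-2g'\langle\gamma-p,\gamma''\rangle$. Since $\gamma''\perp\gamma'$ and $\|\gamma''\|\le1$, the inner product is at most $q$ in absolute value. Thus $|q'|\le|g'|$ almost everywhere, and $q+g$ does not increase as long as $g'\le0$.

As $g$ is bounded, either $g'$ has a first zero, or it stays negative and tends to zero along a sequence. At that zero, or in the limit along that sequence, $g\ge\frac12$ gives $q+g\ge\frac32$. Hence $q(0)+g(0)\ge\frac32$. ∎

**Lemma 3.** *Every chord of length $r<2$ satisfies $(B-A)^2\le4\big(\min\{A,B\}^2-c^2\big)$.*

*Proof.* We may assume that $A<B$, so that $a>b$. Put $\eta=s-\sin a\ge0$. Then

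$$4(A^2-c^2)=8s\eta-4\eta^2\ge4s\eta,$$

and there is nothing to prove unless $s\eta<\frac12$.

Let $n=h(x,y)/\sin a$ and $p=x+n$. Then $\operatorname{dist}(p,M)=1$ and $\|y-p\|^2=1+4s\eta$. Lemma 2, applied to the line $y+\mathbb Rt_y$, gives $q\ge1-2s\eta>0$. Therefore

$$\langle t_y,y-p\rangle^2=\|y-p\|^2-q^2\le8s\eta-4s^2\eta^2.\tag{5}$$

Splitting $t_y$ and $n$ along $e$ and $e^\perp$, we find $\langle t_y,n\rangle\le B\sin a+A\sin b$. Hence

$$\langle t_y,y-p\rangle=2sB-\langle t_y,n\rangle\ge2\eta B+\sin(a-b)\ge2\eta B+(B-A).$$

The last step uses $B-A=2\sin\frac{a+b}2\sin\frac{a-b}2$ and $\sin\frac{a+b}2\le\cos\frac{a-b}2$. Together with (5) and $B\ge c$, this yields

$$(B-A)^2\le8s\eta-4\eta^2(s^2+B^2)\le8s\eta-4\eta^2 .\qquad∎$$

**Lemma 4.** *Every chord of length $r<2$ satisfies*
$$\frac{cB}{A^2}+\frac{cA}{B^2}\le2,$$
*with equality only if $A=B=c$.*

*Proof.* Assume $A\le B$ and write $B=(1+\xi)A$. The left side equals

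$$\frac cA\Big(1+\xi+\frac1{(1+\xi)^2}\Big),$$

and Lemma 3 gives $\xi\le2$ and $c/A\le\sqrt{1-\xi^2/4}$. The case $\xi=0$ is immediate.

If $0<\xi\le1$, then $(1+\xi)^{-1}\le1-\xi/2$, so the expression is at most $(1-\xi^2/8)(2+\xi^2/4)<2$.

If $1\le\xi\le2$, we use the Cauchy–Schwarz inequality $\frac45\sqrt{1-\xi^2/4}+\frac35\cdot\frac\xi2\le1$. The expression is then at most

$$\tfrac38\big(\tfrac{10}3-\xi\big)\big(\xi+\tfrac54\big)\le\tfrac38\big(\tfrac{55}{24}\big)^2<2 .\qquad∎$$

*Proof of Theorem 1.* Since $m\ge3$ and $A,B\ge c$,

$$c^{m-2}\Big(\frac B{A^{m-1}}+\frac A{B^{m-1}}\Big)=\frac BA\Big(\frac cA\Big)^{m-2}+\frac AB\Big(\frac cB\Big)^{m-2}\le\frac{cB}{A^2}+\frac{cA}{B^2}\le2 .$$

As $J\le1$, the inequality follows from (4).

Suppose equality holds. By continuity, $J=1$ and $A=B=c$ on every chord of length $r$. Then $U_y=U_x\subset T_x$, so $h(x,\cdot)$ has zero differential on the connected manifold $L_x$. Thus $p(x)=x+h(x,y)/s$ does not depend on $y\in L_x$, and it is a smooth function of $x$.

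For $y\in L_x$, we have $\|y-p(x)\|=1=\operatorname{dist}(p(x),M)$. So $p(x)-y$ is a unit normal at $y$. Its inner product with $-e$ is $s=\|h(y,x)\|$, which forces $p(x)-y=h(y,x)/s$. In other words, $p(y)=p(x)$.

It follows that $p$ is constant on $L_y$, so $dp_x$ vanishes on $U_x=T_x\cap t_x^\perp$. As $y$ ranges over $L_x$, the vector $t_x$ takes every direction in $T_x$. Hence $dp=0$, and each component of $M$ lies in a unit sphere of $\mathbb R^d$. Its geodesics have curvature at most one, so they are great circles, and the component is a great $m$-sphere. The converse follows from Example 1, since distinct components are at least $2$ apart by (2). ∎

**Corollary 1.** *Under the assumptions of Theorem 1, for every kernel and every $\sigma>0$,*

$$\overline V_M(\sigma)\ge\overline V_{\mathbb S^m_\tau}(\sigma)\qquad\text{and}\qquad\frac1{|M|}\int_M\alpha\big(\mathbb B(x,\sigma)\big)\,\alpha(dx)\ge\big|\mathbb S^m_\tau\cap\mathbb B(x_0,\sigma)\big|,$$

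*where $x_0\in\mathbb S^m_\tau\subset\mathbb R^d$. If $M$ is connected and $f>0$ near $0$, then equality in either inequality, at a single scale, holds only for round spheres of radius $\tau$.*

*Proof.* Integrate Theorem 1 over $0<r<2\tau$ against $r^2f(r^2/\sigma^2)$ and against $\mathbf 1_{r\le\sigma}$, and use (3) and Example 1. ∎

Taking $\sigma=2\tau$ gives $|M|\ge|\mathbb S^m_\tau|$ together with its equality case, which is the theorem of [5] for $m\ge3$.

## 4. Surfaces

Let $M=S$ be a surface. Now $U_x$ and $U_y$ are lines, and $J=\cos\theta$, where $\theta\in[0,\pi/2]$ is the angle between them. We call $\theta$ the *twist* of the chord and put

$$E(r)=\int(1-\cos\theta)\,d\mu_r .$$

Whenever $J>0$ on all chords of length $r$, Lemma 1 gives the identity

$$|S|\big(\rho_S(r)-2\pi r\big)=E(r)-\int J\,\frac{(A-B)^2}{2AB}\,d\mu_r .\tag{6}$$

The two terms have opposite signs, and an untwisted chord may well have $A\ne B$. So the inequality cannot be proved one chord at a time.

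**Definition 2.** The surface $S$ is *$\sigma$-flat* if $\|h(x,y)\|\le\frac16$ for all chords of length at most $\sigma$.

By (2), a surface of reach at least $\tau$ is $\sigma$-flat for $\sigma\le\tau/3$. The condition itself places no bound on curvature.

**Theorem 2 (Comparison for Surfaces).** *If $S\subset\mathbb R^d$ is $\sigma$-flat and $0<r\le\sigma$, then*

$$\tfrac14E(r)\le|S|\big(\rho_S(r)-2\pi r\big)\le E(r).$$

*In particular, $\rho_S(r)\ge2\pi r$. Equality holds for some such $r$ if and only if every component of $S$ is a round sphere.*

### 4.1. Inscribed Rhombi

We rescale so that $r=1$. Links now have radius one, and $A,B\ge\sqrt{35}/6$ on chords of length at most one. The proof uses rhombi made of two equilateral triangles, a configuration familiar from the Beckman–Quarles theorem [15].

Fix a unit chord $(x,y)$ and write $h=h(x,y)$. If $g\perp e$, then $A\langle g,t_x\rangle=-\langle N_xg,h\rangle$. Therefore

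$$\operatorname{dist}(g,U_x)=|N_xg|_*,\qquad\text{where }\ |v|_*^2=\|v\|^2+\langle v,h\rangle^2/A^2 .\tag{7}$$

The norm $|\cdot|_*$ satisfies $|v|_*\le\|v\|/A$ and $|h|_*=\tan a$.

**Lemma 5.** *Let $S$ be $1$-flat.*

*(i) If $\|x-y\|\le1$, then $L_x\cap L_y\ne\emptyset$.*

*(ii) Every unit chord has $J\ge29/35$. Hence the polar angle $\phi$ of $\Phi_x$ is a coordinate on $L_x$.*

*(iii) For each unit chord $(x,y)$, there are $z,z'\in L_x\cap L_y$ with*
$$\|z+z'-x-y\|\le3/\sqrt{35},\qquad|\langle z-y,z'-y\rangle|\le\tfrac12 .$$
*On $L_x$, they lie on opposite sides of $y$, within angular distance $\ell=1.08$ of it. The same holds on $L_y$ with respect to $x$.*

*Proof.* (i) Assume $x\ne y$. A point $z\in L_x$ lies in $L_y$ exactly when $\langle z-x,e\rangle=\|y-x\|/2$. At points where $\Phi_x(z)=\pm t_x$, we have $\pm\langle z-x,e\rangle\ge\frac{35}{36}-\frac1{36}>\frac12$. The claim follows since $L_x$ is connected.

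(ii) For $z\in L_x\cap L_y$, the vector $g=z-(x+y)/2$ is orthogonal to $e$ and has length $\sqrt3/2$. Its normal part $N_xg=h(x,z)-\frac12h(x,y)$ has norm at most $\frac14$. By (7), the angle between $g$ and $U_x$ is at most $\psi=\arcsin\sqrt{3/35}$. The same holds for $U_y$. Thus $J\ge\cos2\psi=29/35$, and Lemma 1 applies.

(iii) Let $u$ be a unit vector in $U_x$. The argument in (i) applies to each of the two arcs of $L_x$ between $\Phi_x^{-1}(t_x)$ and $\Phi_x^{-1}(-t_x)$. It gives points $z,z'$ whose vectors $g,g'$ satisfy $\langle g,u\rangle>0>\langle g',u\rangle$. Both $g$ and $-g'$ are then within angle $\psi$ of $u$. Hence

$$\|g+g'\|\le\sqrt3\sin\psi=3/\sqrt{35},\qquad\langle z-y,z'-y\rangle=\langle g,g'\rangle+\tfrac14\in[-\tfrac12,\tfrac14].$$

They are also within angle $3\psi<\pi/2$ of a common unit vector in $U_y$. So $z$ and $z'$ lie on opposite sides of $x$ on $L_y$.

Finally, $\langle z-x,y-x\rangle=\frac12$, and the normal parts contribute at most $\frac1{36}$ to this product. The angle between $\Phi_x(z)$ and $\Phi_x(y)$ therefore has cosine at least $\frac{17}{36}>\cos1.08$. The other three angles are bounded in the same way. ∎

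By Lemma 1, the arc length element of $L_x$ is $(A/J)\,d\phi$. A unit vector in $U_y$ is at distance at most $\sin\theta$ from $T_x$. Thus, along $L_x$,

$$\Big\|\frac{d}{d\phi}h(x,\cdot)\Big\|\le A\tan\theta .\tag{8}$$

The measure $\lambda=J\mu_1$ is invariant under reversal, and $d\lambda=(A/B)\,d\phi\,\alpha(dx)$.

**Lemma 6.** *If $S$ is $1$-flat, then*
$$\int(\tan a-\tan b)^2\,d\lambda\le24\int\tan^2\theta\,d\lambda .$$

*Proof.* Let $D(x,y)$ be the integral of $A\tan\theta\,d\phi$ over the arc of $L_x$ within angular distance $\ell$ of $y$. Take $z,z'$ as in Lemma 5(iii) and put $G=z+z'-x-y$. Then $G\perp e$ and

$$N_xG=h(x,y)+\big(h(x,z)-h(x,y)\big)+\big(h(x,z')-h(x,y)\big).$$

By (7) and (8), applied at both ends of the chord,

$$|\operatorname{dist}(G,U_x)-\tan a|\le\frac{D(x,y)}A,\qquad|\operatorname{dist}(G,U_y)-\tan b|\le\frac{D(y,x)}B .$$

The two distances differ by at most $\|G\|\sin\theta$. Hence

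$$|\tan a-\tan b|\le\frac3{\sqrt{35}}\tan\theta+\frac{D(x,y)}A+\frac{D(y,x)}B .\tag{9}$$

Young's convolution inequality on the circle gives

$$\int\frac{D^2}{A^2}\,d\lambda=\iint\frac{D^2}{AB}\,d\phi\,d\alpha\le\frac{36}{35}(2\ell)^2\iint A^2\tan^2\theta\,d\phi\,d\alpha\le\frac{(12\ell)^2}{35}\int\tan^2\theta\,d\lambda .$$

By reversal, the last term of (9) has the same $L^2(\lambda)$ norm as $D(x,y)/A$. The lemma follows from the triangle inequality, since $(3+24\ell)^2/35<24$. ∎

### 4.2. Tangent Spheres

Given a point $x$, a $2$-dimensional subspace $T$ and a vector $v\perp T$, let

$$Q(x,T,v)=\{w\in\mathbb R^d:(I-P_T)(w-x)=\|w-x\|^2v\},$$

where $P_T$ is the orthogonal projection onto $T$. This is a round $2$-sphere of radius $1/(2\|v\|)$, or a plane if $v=0$, tangent to $T$ at $x$.

For a unit chord, $Q_{xy}=Q(x,T_x,h(x,y))$ is the unique sphere or plane that is tangent to $S$ at $x$ and passes through $y$. The comparison of $Q_{xy}$ with $Q_{yx}$ underlies the Möbius energies of Kusner and Sullivan [16]. Let $\beta(x)$ denote the diameter of the set $h(x,L_x)$.

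**Lemma 7.** *If $S$ is $1$-flat and $(x,y)$ is a unit chord, then $Q_{yx}=Q(x,T',v')$, where*
$$\|P_{T'}-P_x\|+\|v'-h(x,y)\|\le C\big(\beta(x)+\beta(y)\big)$$
*for an absolute constant $C$.*

*Proof.* Let $R$ be the reflection that exchanges $x$ and $y$, and let $R_0$ be its linear part. It preserves every sphere or plane through $x$ and $y$. So $Q_{yx}$ has tangent plane $T'=R_0T_y$ at $x$, and $v'=(I-P_{T'})e$.

Take $z,z'$ as in Lemma 5(iii). Since $R$ fixes $z$, we have $z-y=R_0(z-x)$. Therefore

$$\operatorname{dist}(z-y,T_x)=\|h(x,z)-h(x,y)\|\le\beta(x),\qquad\operatorname{dist}(z-y,T')=\|h(y,z)-h(y,x)\|\le\beta(y).$$

The same bounds hold for $z'$. The unit vectors $z-y$ and $z'-y$ have inner product at most $\frac12$ in absolute value. Hence the projection onto their span is within $C\beta(x)$ of $P_x$ and within $C\beta(y)$ of $P_{T'}$. ∎

*Proof of Theorem 2.* By Lemma 5(ii), identity (6) holds, and it gives the upper bound. The derivative of $\sec a$ with respect to $\tan a$ is $\sin a\le\frac16$, so

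$$\frac{(A-B)^2}{AB}=AB(\sec a-\sec b)^2\le\frac1{36}(\tan a-\tan b)^2 .$$

Lemma 6 and the bound $J\ge29/35$ now give

$$\int J\frac{(A-B)^2}{2AB}\,d\mu_1\le\frac13\int J\tan^2\theta\,d\mu_1=\frac13\int(1-J)\Big(1+\frac1J\Big)d\mu_1\le\frac{64}{87}E(1).$$

Since $\frac{64}{87}<\frac34$, the lower bound follows.

If $\rho_S(1)=2\pi$, then $\theta=0$ on all unit chords, and $\beta=0$ by (8). Thus $Q_{xy}$ depends only on $x$; call it $Q_x$. Lemma 7 gives $Q_x=Q_y$ when $\|x-y\|=1$, and Lemma 5(i) extends this to $\|x-y\|\le1$. Each component of $S$ therefore lies in a single sphere or plane. Being a closed surface, it is a whole sphere. The converse follows from Example 1. ∎

**Corollary 2.** *Suppose that $S$ is $\sigma$-flat and that $f$ vanishes on $(1,\infty)$. Let $V_0(\sigma)$ be the value of the Fréchet function of a $2$-plane at its own points. Then*

$$\overline V_S(\sigma)\ge V_0(\sigma)\qquad\text{and}\qquad\frac1{|S|}\int_S\alpha\big(\mathbb B(x,\sigma)\big)\,\alpha(dx)\ge\pi\sigma^2 .$$

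*Equality holds in either inequality if and only if every component of $S$ is a round sphere.*

*Proof.* Integrate Theorem 2 over $0<r\le\sigma$ against $r^2f(r^2/\sigma^2)$ and against $1$. ∎

## 5. Stability

For the truncation kernel, $V_0(\sigma)=\pi\sigma^{4-d}/(2\nu_d)$. We normalize the excess by setting

$$\mathcal W_\sigma(S)=\frac{24\nu_d}{\pi}\sigma^{d-6}\,|S|\big(\overline V_S(\sigma)-V_0(\sigma)\big).$$

This quantity is unchanged when $S$ and $\sigma$ are rescaled together. For $d=3$, the expansion (1) identifies its small-scale limit as $\int_S\|\mathrm{II}^\circ\|^2$, where $\mathrm{II}^\circ$ is the trace-free second fundamental form. The next theorem shows that, at a fixed scale, it bounds this energy for a nearby surface.

**Theorem 3 (Stability).** *There are constants $\varepsilon,C>0$, depending only on $d$, with the following property. Let $S$ be connected, with reach at least $\tau$, and let $\sigma\le\varepsilon\tau$. Then there is a smooth immersion $F\colon S\to\mathbb R^d$ such that*

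$$\int_S\|\mathrm{II}^\circ_F\|^2\,d\alpha_F+\frac1{\sigma^4}\int_S\|F(x)-x\|^2\,\alpha(dx)\le C\,\mathcal W_\sigma(S),\tag{10}$$

*where $\alpha_F$ is the induced area measure. Moreover, $2-\chi(S)\le C\,\mathcal W_\sigma(S)$. If $\mathcal W_\sigma(S)\le\varepsilon$, then some round $2$-sphere $Q$ satisfies*

$$\frac1{|S|^2}\int_S\operatorname{dist}(x,Q)^2\,\alpha(dx)\le C\,\mathcal W_\sigma(S).$$

We use two known results. The first concerns a closed connected immersed surface with mean curvature vector $H$. Its Willmore energy

$$\tfrac14\int\|H\|^2=\tfrac12\int\|\mathrm{II}^\circ\|^2+2\pi\chi\tag{11}$$

is at least $4\pi$, and the surface is embedded if this energy is below $8\pi$ (Li and Yau [17]). The second is due to De Lellis and Müller [14] in $\mathbb R^3$, and to Lamm and Schätzle [18, Theorem 1.2 and Proposition 2.2] in $\mathbb R^d$. If $S'$ is an embedded sphere and $\int_{S'}\|\mathrm{II}^\circ\|^2$ is small enough in terms of $d$, then some round sphere $Q$ satisfies

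$$\int_{S'}\operatorname{dist}(\cdot,Q)^2\le C(d)\,|S'|^2\int_{S'}\|\mathrm{II}^\circ\|^2 .\tag{12}$$

*Proof of Theorem 3.* Below, $C$ denotes constants depending only on $d$. By (3),

$$\mathcal W_\sigma(S)=\frac{24}{\pi\sigma^6}\int_0^\sigma r^2|S|\big(\rho_S(r)-2\pi r\big)\,dr .$$

Theorem 2 then gives $r\in[\sigma/2,\sigma]$ with $r^{-3}E(r)\le C\mathcal W_\sigma(S)$. Rescale so that $r=1$, and write $E=E(1)$. We take $\varepsilon\le1/100$, so that $\tau\ge1/\varepsilon\ge100$. By Lemmas 1 and 5, links have bounded length, and $\alpha(\mathbb B(x,t))$ is comparable to $t^2$ for $t\le1$. By (2) and (8),

$$\beta\le\varepsilon,\qquad\int_S\beta^2\,d\alpha\le CE .\tag{13}$$

*Step 1: local spheres.* Let $\bar h(x)$ be the mean of $h(x,\cdot)$ with respect to $\phi$, and let $\pi_x$ be the nearest-point projection onto $Q(x,T_x,\bar h(x))$.

For $\|v\|\le1/200$, the projection of $w\in\mathbb B(x,10)$ onto $Q(x,T,v)$ is jointly smooth in $(T,v,w)$, by the implicit function theorem. The parameters range over a compact manifold, so the projection depends in a Lipschitz way on $(T,v)$ in the $C^2$ norm. Passing through $Q_{xy}$ and $Q_{yx}$, Lemma 7 gives

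$$\|\pi_x-\pi_y\|_{C^2(\mathbb B(x,8))}\le C\big(\beta(x)+\beta(y)\big)$$

for unit chords. Hence, by Lemma 5(i), if $\|x-x'\|\le1$ then

$$\Delta(x,x'):=\|\pi_x-\pi_{x'}\|_{C^2(\mathbb B(x,5))}\le C\Big(\beta(x)+\beta(x')+\min_{z\in L_x\cap L_{x'}}\beta(z)\Big).$$

As $z$ moves along $L_x$ at unit speed, the curves $L_z$ sweep out a set containing $S\cap\mathbb B(x,1)$. Their normal speed within $S$ is at most $6/\sqrt{35}$. The area formula therefore gives

$$\int_{\mathbb B(x,1)}\ \min_{z\in L_x\cap L_{x'}}\beta(z)^2\,\alpha(dx')\le C\int_{L_x}\beta^2\,d\mathcal H^1 .$$

Put $I(x)=\int_{\mathbb B(x,1)}\Delta(x,x')^2\,\alpha(dx')$. From (13) and the reversal invariance of $\mu_1$, we obtain

$$I\le C\varepsilon^2,\qquad\int_SI\,d\alpha\le CE .\tag{14}$$

*Step 2: gluing.* Take a maximal $\frac18$-separated set $\{p_j\}\subset S$ and let $S_j=S\cap\mathbb B(p_j,\frac14)$. Each $S_j$ meets a bounded number of the others. As the curvature of $S$ is bounded, there is a subordinate partition of unity $\{\zeta_j\}$ with uniformly bounded $C^2$ norms.

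Choose $x_j\in S_j$ so that $I_j=I(x_j)$ is at most the mean of $I$ on $S_j$. Then $\sum_jI_j\le CE$. Set $\pi_j=\pi_{x_j}$ and

$$F=\sum_j\zeta_j\,\pi_j|_S .$$

Since $\pi_{x'}(x')=x'$, we have $\int_{S_j}\|\pi_j(x')-x'\|^2\,\alpha(dx')\le CI_j$. This bounds the second term of (10).

If $w\in S_i\cap S_j$, every $x'\in S\cap\mathbb B(w,\frac12)$ is within distance one of $x_i$ and $x_j$. Averaging the triangle inequality over these $x'$ gives $\|\pi_i-\pi_j\|^2_{C^2(\mathbb B(w,1))}\le C(I_i+I_j)$. Since $F-\pi_i=\sum_j\zeta_j(\pi_j-\pi_i)$ on $S_i$,

$$\|F-\pi_i\|^2_{C^2(S_i)}\le C\sum_{j:\,S_j\cap S_i\ne\emptyset}I_j .\tag{15}$$

On $S_i$, both $d\pi_i$ and the tangent projections of $S$ are within $C\varepsilon$ of $P_{x_i}$, because $\|\bar h\|\le\varepsilon$ and geodesics have curvature at most $\varepsilon$. By (14) and (15), the differentials of $\pi_i|_{S_i}$ and of $F$ are then within $C\varepsilon$ of the inclusion. For small $\varepsilon$, both maps are immersions with bounded second derivatives, and $\alpha_F$ is comparable to $\alpha$.

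The trace-free second fundamental form is a smooth function of the $2$-jet of an immersion. It vanishes for $\pi_i|_{S_i}$, whose image lies in a sphere or a plane. So, on $S_i$, $\|\mathrm{II}^\circ_F\|^2$ is bounded by a constant times the right side of (15). Summing over $i$ proves (10).

*Step 3: consequences.* Applying (11) to $F$ gives $4\pi(2-\chi(S))\le C\mathcal W_\sigma(S)$. If $\mathcal W_\sigma(S)$ is small, then $\chi(S)=2$ and $F$ is an embedding, so (12) applies to $S'=F(S)$. The last claim follows from (10), (12) and $\sigma^2\le C|S|$. ∎

## 6. Examples

The first example shows that averaging over the manifold is necessary in both corollaries.

**Example 2 (No pointwise comparison).** Let $m\ge2$, let $Z\subset\mathbb R^{m+1}$ be a long solid circular cone, and let $M$ be the boundary of its unit neighborhood. Let $x\in M$ be the point on the axis beyond the apex. The profile curve starting at $x$ is an arc of a unit circle, followed by a tangent segment. The chord from $x$ to the junction has length $r_0$, which can be any number in $(0,\sqrt2)$, depending on the opening of the cone.

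By rotational symmetry,
$$\frac d{dr}\alpha\big(\mathbb B(x,r)\big)=\omega_{m-1}r^{m-1}A^{m-1}/B .$$
For $r\le r_0$, this agrees with the value on the unit sphere. At $r_0$, the derivative $a'=\tan b/r>0$ is also the same as on the sphere. However, $a+b$ is constant along the segment, so $b'=-a'$ there, whereas $b'=a'$ on the sphere. The displayed derivative is thus strictly smaller than on the sphere for $r$ slightly above $r_0$.

For $\sigma$ slightly above $r_0$, both $\alpha(\mathbb B(x,\sigma))$ and the truncated Fréchet function $V_\alpha(x,\sigma)$ are therefore smaller than on the unit sphere. These strict inequalities persist when $Z$ is replaced by a nearby smooth convex body. The resulting hypersurface is smooth and has reach at least one.

The second example shows that Theorem 1 and Corollary 1 are false for $m=2$.

**Example 3 (Surfaces at large scales).** Let $Y$ be a real spherical harmonic of degree three on $\mathbb S^2$ with mean square one, and let

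$$S_t=\{(1+tY(x))\,x:x\in\mathbb S^2\}.$$

The reach of $S_t$ tends to one as $t\to0$. Fix $\sigma<2$. On chords of length at most $\sigma$, both $\theta$ and $a-b$ are $O(t)$ uniformly, so (6) applies for small $t$.

The outward unit normal of $S_t$ is $n_x=x-t\nabla Y(x)+O(t^2)$, and

$$\sin b-\sin a=\langle n_x+n_y,e\rangle,\qquad AB\sin\theta=|\det(n_x,n_y,e)| .$$

Consider the chord corresponding to points $x,y\in\mathbb S^2$ at angular distance $2\varphi$. Let primes denote derivatives along the great circle from $x$ to $y$, and let $u$ be a unit normal to the plane of that circle. Expanding the two identities gives

$$b-a=t\big[\cot\varphi\,(Y(y)-Y(x))-Y'(x)-Y'(y)\big]+O(t^2),\qquad\theta=|t|\,\frac{|\partial_uY(x)-\partial_uY(y)|}{\cos\varphi}+O(t^2).$$

The average of $Y(x)Y(y)$ over rotations of the pair is $P_3(\langle x,y\rangle)$, where $P_3(\cos\vartheta)=\frac38\cos\vartheta+\frac58\cos3\vartheta$ is the Legendre polynomial. A term $\cos j\vartheta$ contributes $4(\cot\varphi\sin j\varphi-j\cos j\varphi)^2$ to the mean square of the bracket. That mean square is therefore $160\sin^4\varphi\cos^2\varphi$. The mean square of $\partial_uY(x)-\partial_uY(y)$ is

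$$2\big(P_3'(1)-P_3'(\cos2\varphi)\big)=60\sin^2\varphi\cos^2\varphi .$$

To second order, the integrand on the right of (6) is $\frac12\big(\theta^2-\tan^2\varphi\,(a-b)^2\big)$. As $t\to0$, the measure $\mu_r$ tends to the rotation-invariant measure of mass $8\pi^2r$ on pairs with $r=2\sin\varphi$. Thus

$$|S_t|\big(\rho_{S_t}(r)-2\pi r\big)=10\pi^2r^3(6-r^4)\,t^2+o(t^2).$$

By dominated convergence,

$$\mathcal W_\sigma(S_t)=24\pi\,(10-\sigma^4)\,t^2+o(t^2).$$

For small $t\ne0$, the density inequality fails when $6^{1/4}<r<2$, and the inequality for the truncated Fréchet function fails when $10^{1/4}<\sigma<2$.

## 7. Concluding Remarks

The extremal role of the sphere suggested by the small-scale expansion (1) persists at finite scales, provided that covariance is averaged over the manifold. For $m\ge3$, the result is sharp at every scale and for every radial kernel. For surfaces, spheres of all radii tie with the plane, and the inequality holds only in a range of scales comparable to the reach.

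We have not determined that range exactly. For the truncation kernel, the largest $\kappa$ such that $\overline V_S(\sigma)\ge V_0(\sigma)$ whenever $\sigma\le\kappa\tau$ satisfies $1/3\le\kappa\le10^{1/4}$. The Gaussian kernel sees chords of every length, and we do not know whether the sphere of radius $\tau$ minimizes its mean Fréchet function among surfaces of reach at least $\tau$. A stability estimate for Theorem 1 also remains open.

## References

[1] D. H. Díaz Martínez, F. Mémoli, W. Mio, The shape of data and probability measures, arXiv:1509.04632.

[2] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[3] P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, Discrete Comput. Geom. 39 (2008) 419–441.

[4] M. Iwen, B. Schmidt, A. Tavakoli, On fast Johnson–Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary, arXiv:2110.04193.

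[5] M. Iwen, B. Schmidt, A. Tavakoli, Characterizing unit spheres in Euclidean spaces via reach and volume, arXiv:2202.06161.

[6] O. Kowalski, D. Preiss, Besicovitch-type properties of measures and submanifolds, J. Reine Angew. Math. 379 (1987) 115–151.

[7] L. Karp, M. Pinsky, Volume of a small extrinsic ball in a submanifold, Bull. London Math. Soc. 21 (1989) 87–92.

[8] E. J. Fuller, M. K. Vemuri, The Brylinski beta function of a surface, Geom. Dedicata 179 (2015) 153–160.

[9] J. O'Hara, G. Solanes, Regularized Riesz energies of submanifolds, arXiv:1512.07935.

[10] J. O'Hara, Characterization of balls by generalized Riesz energy, arXiv:1707.02405.

[11] F. Mémoli, T. Needham, Gromov–Monge quasi-metrics and distance distributions, arXiv:1810.09646.

[12] M. Lai, The sphere is the only closed surface satisfying the fixed-width Archimedean property, arXiv:2610.01550.

[13] M. Ghomi, R. Howard, M. Lai, A converse to the Archimedes sphere theorem, arXiv:2610.06261.

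[14] C. De Lellis, S. Müller, Optimal rigidity estimates for nearly umbilical surfaces, J. Differential Geom. 69 (2005) 75–110.

[15] F. S. Beckman, D. A. Quarles, On isometries of Euclidean spaces, Proc. Amer. Math. Soc. 4 (1953) 810–815.

[16] R. Kusner, J. M. Sullivan, Möbius energies for knots and links, surfaces and submanifolds, in: Geometric Topology, AMS/IP Stud. Adv. Math. 2.1, 1997, pp. 570–604.

[17] P. Li, S.-T. Yau, A new conformal invariant and its applications to the Willmore conjecture and the first eigenvalue of compact surfaces, Invent. Math. 69 (1982) 269–291.

[18] T. Lamm, R. M. Schätzle, Optimal rigidity estimates for nearly umbilical surfaces in arbitrary codimension, arXiv:1310.4971.
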